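# A Sharp Worst-Case Threshold for the Number of Spline Models in Cross-Validation Averaging for Varying-Coefficient Models with Response Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We study jackknife averaging of $M$ inverse probability weighted spline fits of a varying-coefficient model. Each candidate may choose its covariates and, for each coefficient, its own quasi-uniform partition with between $K$ and $O(\sqrt n)$ cells. We assume a regular design of fixed dimension, bounded fourth moments, and a root-$n$ estimated selection probability bounded away from zero. The splines have order $d$, and the coefficients, not all negligible, have Hölder smoothness $s\in[1/2,d]$. We give a rate at which the loss ratio to the best weights tends to one. When the numbers of cells are comparable and $K=o(n^{1/(2s+1)})$, it yields asymptotic optimality if $\log(2M)=o(\ell^*)$, where $\ell^*=K(K^{2s+1}/n)^{d/(2d-s)}$. For $K\to\infty$ and $M\ge K^2$ this threshold is sharp for every such $s$ and $d$. If $\log M/\ell^*\to\infty$, there is a candidate list for which no estimator comes within a constant factor of the best weights uniformly over the Hölder ball.

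**Keywords:** Jackknife Model Averaging, Response Missing at Random, Asymptotic Optimality, Spline Knots, Minimax Lower Bound

## 1. Introduction

A spline fit of a varying-coefficient model depends on which covariates are included and on the number and position of the knots. Model averaging combines the fits that result from these choices. A weighting method is asymptotically optimal if its loss, divided by the loss of the best weights, tends to one. Since the choices multiply quickly, it matters how many candidates can be combined before this property is lost.

The least squares theory goes back to the Mallows criterion of Hansen (2007) [1] and Wan *et al.* (2010) [2], and to the jackknife criterion of Hansen and Racine (2012) [3] and Zhang *et al.* (2013) [4]. Hansen (2014) [5] discussed averaging of sieve estimators. Let $M$ be the number of candidates and $\xi$ the smallest risk of an average, summed over the $n$ observations. For general lists, Zhang (2021) [6] proved optimality when $M^2/\xi\to0$. For Gaussian errors, Bellec (2018) [7] obtained an oracle inequality whose remainder has order $\sqrt{n\log M}$. Peng (2025) [8] proved oracle inequalities under four moments, which give risk optimality if $M^2=o(\xi)$ or if the candidate risks sum to $o(\xi^2)$. Cui and Yang (2026) [9] review recent work and study the gain of non-nested averaging over selection.

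For responses missing at random, Wei and Wang (2021) [10] treated cross-validation averaging of linear models. Xia (2021) [11] averaged B-spline fits of varying-coefficient models with complete data. The closest work to ours is Li and Wang (2024) [12], who joined these two settings and proved optimality over the $2^p$ subsets of covariates with one common knot sequence. Their condition (C4) forces $\xi/\sqrt n\to\infty$. With a rate-optimal number of knots, however, $\xi$ is at most of order $n^{1/(2s+1)}$, so this condition fails for all $s\ge1/2$. Once the list also has $M\ge n^{2/(2s+1)}$ members, none of the bounds quoted above gives optimality.

In this paper we keep the estimator of [12] and let every coefficient in every candidate have its own quasi-uniform knots. Under conditions (A1)–(A5) below, we improve their theorem in three ways. Firstly, we obtain a rate for the loss ratio in which $M$ enters only through $\log M$, with four error moments. Secondly, we obtain a sufficient condition that does not involve $\xi$. For polynomially many candidates, it is enough that the smallest number of cells satisfies
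$$K\gg K^*=\{n(\log n)^{2-s/d}\}^{1/(2s+3-s/d)}.\tag{1}$$
This is polynomially smaller than the rate-optimal number $n^{1/(2s+1)}$. Finally, for $1\ll K\ll n^{1/(2s+1)}$ and $M\ge K^2$, we prove a matching worst-case lower bound for all estimators. In particular, neither the exponent nor the logarithm in (1) can be improved.

The upper bound rests on an interpolation inequality, Lemma 2, which limits how far the biases of spline projections can cancel under nonnegative weights. The lower bound shows that reweighting randomly placed knots can reproduce details finer than any one candidate resolves. It uses three known devices: bias reduction by random shifts (Scott (1985) [13]; Arlot and Genuer (2014) [14]), importance sampling (see Chatterjee and Diaconis (2018) [15]), and Assouad's hypercube (see Tsybakov (2009) [16]).

Sections 2 and 3 define the estimator and its weights. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

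## 2. Model Framework and Model Averaging Estimator

Let $(\mathbf X_i,U_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent and identically distributed, with $\mathbf X_i\in\mathbb R^p$, $U_i\in[0,1]$ and
$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\sum_{j=1}^pX_{ij}\beta_j(U_i),\qquad E(\varepsilon_i\mid\mathbf X_i,U_i)=0.$$
We observe $Y_i$ only if $\delta_i=1$, and $P(\delta_i=1\mid Y_i,\mathbf X_i,U_i)=\pi(\mathbf X_i,U_i)=\pi_i$. Put $Z_i=\delta_iY_i/\pi_i$. Then $Z=\mu+e$, where the $e_i$ are independent and centered given the design $\mathcal D=\{(\mathbf X_i,U_i)\}_{i\le n}$, and $\operatorname{Var}(e_i\mid\mathcal D)\ge\operatorname{Var}(\varepsilon_i\mid\mathcal D)$.

Fix an integer $d\ge1$ and a constant $C_0\ge3$. We use a nonrandom list of $M=M_n$ candidates. Candidate $m$ specifies a set $S_m\subset\{1,\dots,p\}$. For each $j\in S_m$ it also specifies a partition of $[0,1]$ into $K_{mj}$ cells, with lengths between $1/(C_0K_{mj})$ and $C_0/K_{mj}$. It models $\beta_j$ by a spline of order $d$ (degree $d-1$) with simple knots on that partition.

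Let $P_m$ be the resulting least squares projection matrix, and put $K_m=\max_jK_{mj}$. For the empty model, $P_m=0$ and $K_m=0$. For $\omega$ in the simplex $\mathcal H_n=\{\omega\in[0,1]^M:\sum_m\omega_m=1\}$, write $P(\omega)=\sum_m\omega_mP_m$. Given estimates $\hat\pi_i$, let $\hat Z_i=\delta_iY_i/\hat\pi_i$. The model average estimator of $\mu$ is $P(\omega)\hat Z$.

## 3. Weight Selection

Let $D_m$ be diagonal with entries $(1-P_{m,ii})^{-1}$. The leave-one-out fit of candidate $m$ is $\tilde P_m\hat Z$, where
$$\tilde P_m=I-D_m(I-P_m)$$
has zero diagonal. With $\tilde P(\omega)=\sum_m\omega_m\tilde P_m$, the weights of [12] are
$$\hat\omega\in\arg\min_{\omega\in\mathcal H_n}CV(\omega),\qquad CV(\omega)=\|\hat Z-\tilde P(\omega)\hat Z\|^2.$$

## 4. Asymptotic Optimality

Define
$$L(\omega)=\|\mu-P(\omega)\hat Z\|^2,\qquad R(\omega)=E\{\|\mu-P(\omega)Z\|^2\mid\mathcal D\},\qquad \xi=\inf_{\omega\in\mathcal H_n}R(\omega).$$
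Limits are taken as $n\to\infty$, with $p,d,s,C_0$ fixed. The law of the data may depend on $n$, but the positive constants $c,C$ may not. Our results are therefore uniform over the coefficients allowed below.

**(A1)** $\pi\ge c$, and $\max_i|\hat\pi_i^{-1}-\pi_i^{-1}|=O_p(n^{-1/2})$.

**(A2)** $\|\mathbf X\|\le C$, the density of $U$ lies in $[c,C]$ on $[0,1]$, and the smallest eigenvalue of $E(\mathbf X\mathbf X^T\mid U)$ is at least $c$.

**(A3)** $E(\varepsilon^2\mid\mathbf X,U)\ge c$ and $E(\varepsilon^4\mid\mathbf X,U)\le C$.

**(A4)** For some $s\in[1/2,d]$, each $\beta_j$ has $s$-Hölder norm at most $C$. For integer $s$, this refers to a Lipschitz derivative of order $s-1$. Also $\max_j\int\beta_j^2\ge c$.

**(A5)** $1\le K\le K_{mj}\le\bar K\le C\sqrt n$ for all $m$ and $j\in S_m$.

**Remark 1** Condition (A1) holds for the correctly specified parametric selection model of [12]; see their (22). Conditions (A2) and (A5) are primitive conditions that take the place of their leverage assumption. The lower bounds in (A3) and (A4) are not listed in [12]. Their rate conditions in (C3) and (C4) are not assumed.

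Put
$$\ell=1+\log M,\qquad J=1+\log(\bar K/K),\qquad V=nK^{-2s},\qquad \gamma=\frac{d}{2d-s}\in(1/2,1].$$

**Theorem 1** Suppose that (A1)–(A5) hold. Then $P(\xi\ge cK)\to1$ for some $c>0$. If
$$\zeta_n^2:=\frac{\ell}{\xi}\Big\{J+\Big(\frac V\xi\Big)^{\gamma}\Big\}\xrightarrow{p}0,$$
then
$$\frac{L(\hat\omega)}{\inf_{\omega\in\mathcal H_n}L(\omega)}=1+O_p(\zeta_n).\tag{2}$$

**Corollary 1** Under (A1)–(A5), the ratio in (2) tends to one in probability if
$$\ell J=o(K)\quad\text{and}\quad \ell=o(\ell^*),\qquad\text{where }\ \ell^*=K\Big(\frac{K^{2s+1}}n\Big)^{\gamma}.\tag{3}$$
This holds in each of the following cases:

(i) $\log M=O(\log n)$ and $K/K^*\to\infty$, with $K^*$ as in (1);

(ii) $K\asymp\bar K\asymp n^{1/(2s+1)}$ and $\log M=o(K)$.

**Remark 2** In [12], $\ell$ and $J$ are bounded, and the list includes the empty model, whose risk is $\|\mu\|^2\asymp n$. Their (C4) then gives $\xi^2/n\to\infty$, so $\zeta_n^2\le C(1/\xi+n/\xi^2)\to0$. Thus, under (A1)–(A5), Theorem 1 contains their theorem. For lists with no lower limit on the number of cells, one takes $K=1$. It then suffices that $\xi\gg\ell J+\ell\,(n/\ell)^{d/(3d-s)}$, and the exponent is below $1/2$ whenever $s<d$.

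**Theorem 2** Let $s\in[1/2,d]$, and suppose that
$$K\to\infty,\qquad K=o(n^{1/(2s+1)}),\qquad M\ge K^2,\qquad \log M/\ell^*\to\infty.$$
Take $p=1$, $X=1$, $U$ uniform, $\varepsilon\sim N(0,1)$ independent of $U$, and any known $\pi\ge c$, with $\hat\pi=\pi$. Then there exist lists of $M$ candidates, each with between $K$ and $K+3$ cells, finite sets $\mathcal B_n$ of functions satisfying (A4), and numbers $A_n\to\infty$, such that
$$\inf_{\hat\mu}\ \max_{\beta\in\mathcal B_n}P_\beta\Big\{\|\hat\mu-\mu\|^2> A_n\inf_{\omega\in\mathcal H_n}L(\omega)\Big\}\to1.$$
The first infimum is over all estimators of $\mu$.

For $1\ll K\ll n^{1/(2s+1)}$ and $\bar K=O(K)$, condition (3) reduces to $\ell=o(\ell^*)$. So, among lists with $M\ge K^2$, the jackknife is optimal below the threshold $\ell^*$, and above it every method has an unbounded worst-case ratio. Taking $M=n$ shows that (1) is sharp. For cubic splines and $s=2$, the power of $n$ in (1) is $2/13$, compared with the rate-optimal power $1/5$.

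## 5. Proofs of the Theorems

Constants $c,C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $\circ$ for the entrywise product. For $f:[0,1]\to\mathbb R^p$, let $[f]=(\mathbf X_i^Tf(U_i))_{i\le n}$. Put
$$b_m=(I-P_m)\mu,\quad b(\omega)=\sum_m\omega_mb_m,\quad \lambda_j=\sqrt n\|\beta_j\|_2,\quad K_0=n^{1/(2s+1)},\quad h=\frac1{C_0\max(\bar K,K_0)}.$$
Then $h\ge cn^{-1/2}$ and $nh^{2s}\le\min(V,K_0)$. The $e_i$ have bounded conditional fourth moments, and
$$R(\omega)\ge\|b(\omega)\|^2+c\operatorname{tr}P(\omega)^2.\tag{4}$$

Let $\mathcal P$ be the class of $\mathbb R^p$-valued functions whose components are piecewise polynomials of degree less than $d$, each on its own partition with cells of length at least $h$. Standard facts about splines and approximation are taken from de Boor (2001) [17] and DeVore and Lorentz (1993) [18].

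Three lemmas lead to Theorem 1. They assume (A1)–(A5).

**Lemma 1** There is an event $\mathcal E$, determined by $\mathcal D$ and $h$, with $P(\mathcal E)\to1$. On $\mathcal E$ there is a random variable $\Theta$ with $E(\Theta\mid\mathcal D)\le C$ such that the following hold for all $m$ and $\omega$.

(i) For $f\in\mathcal P$, we have $cn\|f\|_2^2\le\|[f]\|^2\le Cn\|f\|_2^2$ and $\|e\circ[f]\|^2\le C\Theta\|[f]\|^2$. Also $P_{m,ii}\le CK_m/n$.

(ii) $\|e\circ b_m\|^2\le C\Theta(\|b_m\|^2+K_0)$ and $\|(X_{ij}\beta_j(U_i))_{i\le n}\|\le C(\lambda_j+\sqrt V)$. If $j\notin S_m$, then $\lambda_j\le C(\|b_m\|+\sqrt V)$.

(iii) $\sum_m\omega_mK_m^{1/2}\le C\{JR(\omega)\}^{1/2}$ and $R(\omega)\ge cK$.

**Proof of Lemma 1.** Let $\mathcal E$ be the event that, for every interval $Q$ with $|Q|\ge h/(4p)$ and every $\mathbb R^p$-valued polynomial $f$ of degree less than $d$,
$$\sum_{U_i\in Q}\{\mathbf X_i^Tf(U_i)\}^2\ge cn\int_Q\|f\|^2,\qquad \#\{i:U_i\in Q\}\le Cn|Q|.\tag{5}$$
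For a dyadic $Q$, rescale the polynomials to $Q$. By (A2) and the matrix Chernoff inequality (Tropp (2012) [19], Theorem 1.1), (5) fails with probability at most $Ce^{-cn|Q|}$. There are $O(\sqrt n)$ dyadic intervals of length at least $h/(16p)$. Every interval contains a dyadic interval of at least a quarter of its length, and is covered by two of comparable length. Equivalence of norms for polynomials therefore gives $P(\mathcal E)\to1$.

Set $\Theta=\sup_{|Q|\ge h}(n|Q|)^{-1}\sum_{U_i\in Q}e_i^2$. Reduce to dyadic intervals, and bound the largest centered term by the root of the sum of squares. This gives
$$E(\Theta\mid\mathcal D)\le C+C\Big\{\sum_{Q\text{ dyadic},\,|Q|\ge h}(n|Q|)^{-1}\Big\}^{1/2}\le C+\frac{C}{h\sqrt n}\le C.$$

(i) Fix a cell $Q$ of the component $f_j$. The other components cut it into at most $2p|Q|/h$ pieces. The pieces of length at least $h/(4p)$ thus cover at least half of $Q$. Apply (5) on these pieces. By the Remez inequality, they carry a fixed fraction of $\int_Qf_j^2$. Summing over $Q$ and averaging over $j$ proves the lower bound.

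Both upper bounds follow from $|Q|\sup_Qf_j^2\le C\int_Qf_j^2$. The same inequality gives $v_i^2\le C(K_m/n)\|v\|^2$ for $v$ in the range of $P_m$, which is the leverage bound.

(ii) Write $P_m\mu=[f_m]$, with $f_{mj}=0$ for $j\notin S_m$. Refine the partition of each component to cells with lengths in $[h,2h]$. On these cells, take a piecewise polynomial $\tilde\beta$ with $\|\beta-\tilde\beta\|_\infty\le Ch^s$. The claims follow from (i), applied to $\tilde\beta-f_m$ and to the single components of $\tilde\beta$, and from $\|e\|^2\le n\Theta$. Applied to $\tilde\beta$ itself, (i) also gives $\|\mu\|^2\ge cn$ for large $n$.

(iii) Put each nonempty candidate in one group $(j,k)$ for which $K_m=K_{mj}\in[2^k,2^{k+1})$. For $m,l$ in the same group, let $W,W'$ be their B-spline design matrices for covariate $j$. Their squared operator norms are at most $Cn2^{-k}$. The matrix $W^TW'$ has at most $C2^k$ nonzero entries. Since B-splines sum to one, these entries sum to $\sum_iX_{ij}^2\ge cn$. Hence
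$$\operatorname{tr}(P_mP_l)\ge c(2^k/n)^2\|W^TW'\|_F^2\ge c2^k.$$
All other traces $\operatorname{tr}(P_mP_l)$ are nonnegative. If $w_{jk}$ is the total weight of a group, (4) gives $\sum w_{jk}^22^k\le CR(\omega)$.

There are at most $CJ$ groups. The Cauchy–Schwarz inequality now proves the first claim, and also gives $\sum w_{jk}\le C\{R(\omega)/K\}^{1/2}$. Finally, $\sum_m\omega_m\|b_m\|^2=\mu^Tb(\omega)$, so the empty model has weight at most $R(\omega)^{1/2}/\|\mu\|$. As the weights sum to one, $R(\omega)\ge cK$. ∎

**Lemma 2** On $\mathcal E$, for every $\omega\in\mathcal H_n$ and with $R=R(\omega)$,
$$\sum_m\omega_m\|b_m\|+\sqrt{K_0}\le C\,(R+R^{1-\gamma}V^\gamma)^{1/2}.$$

**Proof of Lemma 2.** If $R<K_0$, then $R\ge cK$ and $(2s+1)\gamma\ge1$ give
$$R^{1-\gamma}V^\gamma\ge cR(K_0/R)^{(2s+1)\gamma}\ge cK_0.$$
It remains to bound the sum. Put
$$k=K\min\{1,(R/V)^{1/(4d-2s)}\},\qquad A=\sqrt n\,k^{-s}.$$
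Considering $R\le V$ and $R>V$ separately, we find
$$A\ge\sqrt V,\qquad A^2(k/K)^{2d}\le A\sqrt R\le R+R^{1-\gamma}V^\gamma.\tag{6}$$

Choose $g_j$ with $\|\beta_j-g_j\|_\infty\le Ck^{-s}$ and $\|g_j^{(d)}\|_\infty\le Ck^{d-s}$. For $k\ge1$, extend $\beta_j$ and convolve it with a smooth kernel of order $d$ and bandwidth $1/k$. For $k<1$, take $g_j=0$.

Relabel the covariates so that $\lambda_1\ge\dots\ge\lambda_p$, and set $\lambda_{p+1}=0$. Let $q$ be the number of $j$ with $\lambda_j\ge C_1A$. If the constant $C_1$ is large, Lemma 1(ii) shows that
$$\|b_m\|\ge c\lambda_j\quad\text{whenever }j\le q\text{ and }j\notin S_m.\tag{7}$$
For $0\le i\le q$, let $\mathcal M_i=\{m:\{1,\dots,i\}\subset S_m\}$ and $v_i=[(g_1,\dots,g_i,0,\dots,0)]$. Lemma 1(ii), spline approximation of the $g_j$, and (6) give
$$\|\mu-v_i\|\le C(A+\lambda_{i+1}),\qquad \|(I-P_m)v_i\|^2\le CA\sqrt R\quad(m\in\mathcal M_i).$$
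Because $P_m$ is an orthogonal projection,
$$\|b_m\|^2\le2(\mu-v_i)^Tb_m+\|(I-P_m)v_i\|^2.\tag{8}$$

We show by induction that $\sum_{m\notin\mathcal M_i}\omega_m\|b_m\|\le C\sqrt R$ for $i\le q$. For $i=0$ the sum is empty. If the claim holds for $i$, then $\|\sum_{m\in\mathcal M_i}\omega_mb_m\|\le C\sqrt R$ by (4). Summing (8) with weights $\omega_m$ yields
$$\sum_{m\in\mathcal M_i}\omega_m\|b_m\|^2\le C(A+\lambda_{i+1})\sqrt R.\tag{9}$$
If $i<q$, the right side is at most $C\lambda_{i+1}\sqrt R$. By (7), $\sum_{m\in\mathcal M_i\setminus\mathcal M_{i+1}}\omega_m\|b_m\|\le C\sqrt R$, which completes the induction.

At $i=q$ we have $\lambda_{q+1}<C_1A$. Then (9) and the Cauchy–Schwarz inequality give $\sum_{m\in\mathcal M_q}\omega_m\|b_m\|\le C(A\sqrt R)^{1/2}$. Now use (6). ∎

**Lemma 3** On $\mathcal E$, for large $n$, both of the following have conditional expectation at most $C\sqrt\ell$ given $\mathcal D$:
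$$\max_{m,l}\frac{|e^TD_mb_m|+|e^TP_lb_m|}{\|b_m\|+\sqrt{K_0}},\qquad 
\max_{m,l}\frac{|e^T\tilde P_le|+|e^TP_mP_le-E(e^TP_mP_le\mid\mathcal D)|}{\sqrt{K_l+\ell}}.$$

**Proof of Lemma 3.** All expectations are conditional on $\mathcal D$. For at most $2M^2$ fixed vectors $v_a$, symmetrization and the maximal inequality for Rademacher sums give
$$E\max_a|e^Tv_a|\le C\sqrt\ell\;E\max_a\|e\circ v_a\|.\tag{10}$$
The entries of $D_m$ are at most 2. The first claim thus follows from Lemma 1(i) and (ii).

Write $q(B)=\sum_{i\ne j}B_{ij}e_ie_j$, so that $e^T\tilde P_le=q(D_lP_l)$. We use the decoupling inequality
$$E\Big\|\sum_{i\ne j}a_{ij}e_ie_j\Big\|\le4E\Big\|\sum_{i,j}a_{ij}e_ie_j'\Big\|,$$
where $e'$ is an independent copy of $e$ and the $a_{ij}$ lie in any finite-dimensional normed space (Foucart and Rauhut (2013) [20], Theorem 8.11).

For $B=P_mP_l$ or $B=D_lP_l$, Lemma 1(i) gives $\|e\circ Be'\|\le C\Theta^{1/2}\|P_le'\|$. Apply (10) conditionally on $e'$. For any positive numbers $x_l$, with the maximum taken over all these $B$, we obtain
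$$E\max\frac{|q(B)|}{x_l}\le C\sqrt\ell\;E\max_l\frac{\|P_le\|}{x_l}.\tag{11}$$

Let $y=E\max_l\|P_le\|^2/(K_l+\ell)$. We have $\|P_le\|^2\le q(P_l)+CK_l\Theta$. So (11) with $x_l=K_l+\ell$ gives $y\le C+C\sqrt y$, and hence $y\le C$. Now (11) with $x_l=\sqrt{K_l+\ell}$ bounds all the off-diagonal parts.

For $B=P_mP_l$, the centered diagonal part is $\sum_iB_{ii}(e_i^2-Ee_i^2)$, and $B_{ii}^2\le P_{l,ii}\le CK_l/n$. Apply (10) with $e_i^2-Ee_i^2$ in place of $e_i$, and use the fourth moment bound. ∎

**Proof of Theorem 1.** The bound on $\xi$ is Lemma 1(iii). Work on $\mathcal E\cap\{\zeta_n\le1\}$. All $O_p$ terms below are uniform in $\omega$, and $R=R(\omega)\ge\xi$.

By Lemmas 2, 3 and 1(iii), each of
$$\sum_m\omega_me^TD_mb_m,\qquad e^TP(\omega)b(\omega),\qquad e^T\tilde P(\omega)e,\qquad \|P(\omega)e\|^2-E\{\|P(\omega)e\|^2\mid\mathcal D\}\tag{12}$$
is bounded in absolute value by
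$$O_p(1)\big[\{\ell(JR+R^{1-\gamma}V^\gamma)\}^{1/2}+\ell\big]=O_p(\zeta_n)R.$$
Hence $x=\mu-P(\omega)Z=b(\omega)-P(\omega)e$ satisfies $\|x\|^2=R\{1+O_p(\zeta_n)\}$.

Put $\Delta=\hat Z-Z$. By (A1), $\|\Delta\|=O_p(1)$. The operator norm of $P(\omega)-\tilde P(\omega)$ is at most $C\bar K/n\le Cn^{-1/2}$, while $\|\hat Z\|+\|e\|=O_p(\sqrt n)$. Thus $\mu-P(\omega)\hat Z$ and $\tilde x=\mu-\tilde P(\omega)\hat Z$ are both within $O_p(1)$ of $x$. Also $\|\tilde P(\omega)^Te\|=O_p(\sqrt R)$. Since $R^{-1/2}\le\zeta_n$, both $L(\omega)$ and $\|\tilde x\|^2$ equal $R\{1+O_p(\zeta_n)\}$.

Finally, $CV(\omega)=\|e+\Delta+\tilde x\|^2$, so
$$CV(\omega)-\|e+\Delta\|^2=\|\tilde x\|^2+2\Delta^T\tilde x+2\sum_m\omega_me^TD_mb_m-2e^T\tilde P(\omega)e-2e^T\tilde P(\omega)\Delta.$$
By the bounds on (12), this also equals $R\{1+O_p(\zeta_n)\}$. The term $\|e+\Delta\|^2$ does not depend on $\omega$, and (2) follows. ∎

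**Proof of Corollary 1.** When $\xi\ge cK$, we have $\zeta_n^2\le C(\ell J/K+\ell/\ell^*)$. The relation $\ell=o(\ell^*)$ is equivalent to $n\ell^{2-s/d}=o(K^{2s+3-s/d})$, and $J=O(\log n)$. This gives (i). In case (ii), $J=O(1)$ and $\ell^*\asymp K$. ∎

From now on we assume the hypotheses of Theorem 2. They are unchanged if $K$ is replaced by $K+3$, so it suffices to construct candidates with between $K-3$ and $K$ cells. Fix an integer $T\ge1$. The constants $c,C$ do not depend on $T$, whereas $C_T$ may. Statements are for $n$ large, depending on $T$.

Since $\max(1,\ell^*)=o\{\min(K,\log M)\}$, we can choose $\alpha\to0$ with
$$\alpha^2K\ge1,\qquad \alpha^2K/\ell^*\to\infty,\qquad \alpha^2K=o(\log M).$$
Put $\sigma=\sqrt{K/n}$, $\rho=\sigma/\alpha$ and $k=K\alpha^{1/d}$. Then $k\to\infty$ and $k=o(K)$. Fix a smooth $\varphi$ supported in $[1/4,3/4]$ and equal to one on $[1/3,2/3]$, and let
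$$\beta_0(u)=\sigma\alpha^{-2}\varphi(u)\cos(ku).$$
Then
$$\|\beta_0^{(d)}\|_\infty\le C\rho K^d,\qquad \|\beta_0^{(2d)}\|_\infty\le C\sigma K^{2d}.\tag{13}$$
The $s$-Hölder norm of $\beta_0$ is at most $C\sigma\alpha^{-2}k^s=C\{\ell^*/(\alpha^2K)\}^{1/(2\gamma)}\to0$. In particular, $\rho\to0$.

Let $N=TK$. Let $\mathcal I$ index those cells $[i/N,(i+1)/N]\subset[1/3,2/3]$ on which $|\beta_0^{(d)}|\ge\rho K^d/2$. Then $|\mathcal I|\ge cN$. Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. The functions $\psi_i(u)=\sqrt N\psi(Nu-i)$ are orthonormal. For $r\in\{-1,1\}^{\mathcal I}$, put
$$\theta_r=n^{-1/2}\sum_{i\in\mathcal I}r_i\psi_i,\qquad \mathcal B_n=\{1+\beta_0+\theta_r:r\in\{-1,1\}^{\mathcal I}\}.$$
For $i\le d$ we have $\|\theta_r^{(i)}\|_\infty\le C_T\sigma K^i$. Since $\sigma K^s\to0$, all members of $\mathcal B_n$ satisfy (A4).

We first work on the circle $\mathbb R/\mathbb Z$, where $|u-v|$ denotes circular distance. Under the law $\nu_0$, let $\tau$ be uniform on $[0,1)$. Given $\tau$, let the knots $t_j$, $j$ modulo $K$, be independent and uniform on
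$$Q_j=[(\tau+j)/K,\ (\tau+j+\tfrac12)/K].$$
The law of the knot set $t$ is rotation invariant.

Let $\Pi_t$ be the $L^2$ projection onto periodic splines of order $d$ with these knots. Its kernel and approximation error satisfy
$$|\Pi_t(u,v)|\le CKe^{-cK|u-v|},\qquad \|f-\Pi_tf\|_\infty\le CK^{-d}\|f^{(d)}\|_\infty.\tag{14}$$
Indeed, the B-spline Gram matrix is cyclically banded with bounded condition number. Approximating its inverse by polynomials in the matrix shows that the entries of the inverse decay geometrically (Demko *et al.* (1984) [21]). This proves the first bound, and spline approximation then gives the second. Both bounds remain true when one knot is deleted.

The operator $\bar\Pi=\int\Pi_t\,d\nu_0$ commutes with rotations. So $f(u)=e^{2\pi\mathrm ilu}$ is an eigenfunction of $I-\bar\Pi$, with eigenvalue $\int\|f-\Pi_tf\|_2^2\,d\nu_0\le C(|l|/K)^{2d}$. By Parseval's identity and (13),
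$$\|\beta_0-\bar\Pi\beta_0\|_2\le C\sigma.\tag{15}$$
Write $f_t=\Pi_t\beta_0$, so that $\|\beta_0-f_t\|_\infty\le C\rho$.

**Lemma 4** Fix $\tau$ and all knots except $t_j=x\in Q_j$. Let $f^-$ be the projection of $\beta_0$ with this knot deleted, and let $a_j(x)$ be the jump of $f_t^{(d-1)}$ at $x$. Then $a_j\in C^d(Q_j)$, and
$$|a_j^{(i)}|\le C\rho K^{d-1+i}\quad(0\le i\le d),\qquad |f_t(u)-f^-(u)|\le C\rho e^{-cK|u-x|}.\tag{16}$$
Moreover, there is a kernel $G_j$ with $|G_j(u,x)|\le C\rho K^de^{-cK|u-x|}$ such that, for every $H\in C^d$ supported inside $Q_j$,
$$\int H^{(d)}(x)f_t(u)\,dx=H(u)a_j(u)+\int H(x)G_j(u,x)\,dx.\tag{17}$$

**Proof of Lemma 4.** In a local coordinate, put $w_x(u)=(u-x)_+^{d-1}/(d-1)!$. Let $c_1,\dots,c_d$ be the Lagrange polynomials for the nodes $t_{j+1},\dots,t_{j+d}$. Then
$$\phi_x=w_x-\sum_{i=1}^dc_i(x)w_{t_{j+i}}$$
is supported in $[x,t_{j+d}]$ and is bounded by $CK^{1-d}$. Let $\Pi^-$ be the projection with $t_j$ deleted, and set $\eta_x=\phi_x-\Pi^-\phi_x$. Adding one knot adds one dimension, so
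$$f_t=f^-+a_j(x)\eta_x,\qquad a_j(x)=\frac{\langle\beta_0-f^-,\phi_x\rangle}{\|\eta_x\|_2^2}.$$

The kernel of $\Pi^-$ is polynomial in each argument on $(t_{j-1},t_{j+1})$. Together with (14), this gives
$$\eta_x(u)=1_{Q_j}(u)w_x(u)+z(u,x),\qquad |z(u,x)|\le CK^{1-d}e^{-cK|u-x|},$$
where $z(u,\cdot)$ is a polynomial of bounded degree on $Q_j$.

The function $x\mapsto\|\eta_x\|_2^2$ is also a polynomial of bounded degree, and it has exact order $K^{1-2d}$. For the lower bound, note that $\eta_x$ equals $w_x$ minus a polynomial of degree less than $d$ on $(t_{j-1},t_{j+1})$, and $x$ is at least $1/(2K)$ from both ends. By Markov's inequality for polynomials, each $x$-derivative of $z$ or of $\|\eta_x\|_2^2$ costs a factor of at most $CK$.

The numerator of $a_j$ is, up to sign, a $d$-fold integral of $\beta_0-f^-$ minus a combination of the $c_i(x)$. It is therefore $C^d$ on $Q_j$, with $i$th derivative at most $C\rho K^{i-d}$. This proves (16).

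For (17), integrate by parts $d$ times. The term $f^-$ contributes nothing. The $d$th distributional derivative of $x\mapsto w_x(u)$ is $(-1)^d$ times the point mass at $u$, which produces $H(u)a_j(u)$. All other terms in Leibniz's formula obey the bound stated for $G_j$. ∎

**Lemma 5** For every sign vector $r$ there is a law $\nu_r$, with positive density $\Lambda_r=d\nu_r/d\nu_0$, such that $\int\Lambda_r^2\,d\nu_0\le M^{1/2}$. For uniformly distributed $r$, these laws satisfy
$$E_r\Big\|\beta_0+\theta_r-\int f_t\,d\nu_r\Big\|_2^2\le C\sigma^2.$$

**Proof of Lemma 5.** Choose a smooth $\chi$ supported in $(0,1/2)$, with $0\le\chi\le2$ and $\int\chi\ge1-\epsilon$. Put $\chi_j(u)=\chi(Ku-\tau-j)$ and
$$\bar a(u)=\int\sum_j\chi_j(u)a_j(u)\,d\nu_0.$$
The $d$th distributional derivative of $f_t$ has mass $a_j(t_j)$ at each $t_j$. So, if $\chi$ were replaced by $2\cdot1_{[0,1/2]}$, then $K\bar a$ would equal $(\bar\Pi\beta_0)^{(d)}=\bar\Pi\beta_0^{(d)}$. By (13), (14) and (16),
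$$|K\bar a-\beta_0^{(d)}|\le C(\epsilon+\alpha)\rho K^d.$$
Fix $\epsilon$ small, independently of $T$. Then $|\bar a|\ge\rho K^{d-1}/4$ on the cells indexed by $\mathcal I$. Also $|\bar a^{(i)}|\le C\rho K^{d-1+i}$ for $i\le d$, by (16).

Define $H_j=\chi_j\theta_r/\bar a$ on these cells, and $H_j=0$ elsewhere. Then $|H_j^{(d)}|\le C_T\alpha K$ and $\int H_j^{(d)}=0$. Under $\nu_r$, let $\tau$ be uniform and let the $t_j$ be conditionally independent with densities $2K+H_j^{(d)}$ on $Q_j$. These densities are positive, and
$$\int\Lambda_r^2\,d\nu_0\le(1+C_T\alpha^2)^K\le M^{1/2}.$$

For $y\in[0,1]$, let $F_u(y)$ be the mean of $f_t(u)$ under the densities $2K+yH_j^{(d)}$. Then $F_u(0)=\bar\Pi\beta_0(u)$. By (17) and the definition of $\bar a$,
$$F_u'(0)=\theta_r(u)+\int G(u,x)\theta_r(x)\,dx.$$
Here $G(u,x)=\bar a(x)^{-1}\int\sum_j\chi_j(x)G_j(u,x)\,d\nu_0$ for $x$ in the chosen cells, and $G=0$ otherwise. This kernel does not depend on $r$ and is bounded by $CKe^{-cK|u-x|}$. By orthonormality of the $\psi_i$,
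$$E_r\|G\theta_r\|_2^2\le n^{-1}\iint G^2\le C\sigma^2.$$

The second derivative $F_u''(y)$ is a sum over $i\ne j$ of averages of $\iint H_i^{(d)}(t_i)H_j^{(d)}(t_j)f_t(u)\,dt_i\,dt_j$. Each of $H_i^{(d)}$ and $H_j^{(d)}$ has integral zero and $L^1$ norm at most $C_T\alpha$. We may therefore subtract from $f_t$ the fit with either knot deleted. By (16),
$$|F_u''(y)|\le C_T\alpha^2\rho\sum_{i,j}\min\{e^{-cK|u-i/K|},e^{-cK|u-j/K|}\}\le C_T\alpha\sigma=o(\sigma).$$
Taylor's formula for $F_u(1)$ and (15) complete the proof. ∎

**Proof of Theorem 2.** Give $r$ the uniform prior, and let $\beta=1+\beta_0+\theta_r$.

*The list.* Draw $M$ knot configurations from $\nu_0$, independently of each other, of $r$ and of the data. Let $f_m$ and $\Lambda_{rm}$ be the values of $f_t$ and $\Lambda_r$ at the $m$th draw. Candidate $m$ uses ordinary splines on $[0,1]$, with those knots of the draw that lie in $[1/K,1-1/K]$. It has between $K-3$ and $K$ cells, and satisfies the mesh condition with $C_0=3$.

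Take $\omega_m=\Lambda_{rm}/\sum_l\Lambda_{rl}$, and put $g_m=f_m-\int f_t\,d\nu_r$. Given $r$, the functions $\Lambda_{rm}g_m$ are independent and centered, and $\|g_m\|_\infty\le C\rho$. By Lemma 5,
$$E\Big\|M^{-1}\sum_m\Lambda_{rm}g_m\Big\|_2^2\le C\rho^2M^{-1/2},\qquad P\Big(M^{-1}\sum_m\Lambda_{rm}<\tfrac12\Big)\le4M^{-1/2}.$$
Thus $E\|\sum_m\omega_mg_m\|_2^2\le C\rho^2M^{-1/2}\le C\sigma^2$, since $\alpha^{-2}\le K\le M^{1/2}$. Using Lemma 5 again,
$$E\Big\|\beta_0+\theta_r-\sum_m\omega_mf_m\Big\|_2^2\le C\sigma^2.\tag{18}$$

*The loss of the best weights.* Every candidate reproduces constants, so
$$\mu-P(\omega)Z=\Big[\beta_0+\theta_r-\sum_m\omega_mf_m\Big]+\sum_m\omega_m\big\{(I-P_m)[f_m]-P_m[\beta_0-f_m]-P_m[\theta_r]-P_me\big\}.\tag{19}$$
By (18), the first term has expected squared norm at most $Cn\sigma^2=CK$. For the other terms, condition on $r$ and the list, which fixes $\omega$. We have $E\|P_me\|^2\le CK$.

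Within $1/8$ of the endpoints, (14) gives $|f_m|\le C\sigma Ke^{-cK}\le C\sigma$. Delete from the expansion of $f_m$ the periodic B-splines whose supports meet the arc $(-1/K,1/K)$. By local stability their coefficients are $O(\sigma)$, and what remains is a spline of candidate $m$. Hence $\|(I-P_m)[f_m]\|^2\le CK$.

Let $B_l$ be the B-splines of candidate $m$. On $\mathcal E$, their empirical Gram matrix has smallest eigenvalue at least $cn/K$. Computing the mean and variance of $\sum_iB_l(U_i)F(U_i)$ gives, for any fixed bounded $F$,
$$E\{1_{\mathcal E}\|P_m[F]\|^2\}\le CnK\sum_l\langle F,B_l\rangle^2+CK\|F\|_\infty^2.\tag{20}$$
For $F=\beta_0-f_m$, the inner products vanish except for at most $2d$ boundary B-splines, for which they are $O(\sigma/K)$. For $F=\theta_r$, they are $O\{(nN)^{-1/2}\}$, because the primitive of $\theta_r$ has this order and $B_l$ has total variation at most $C$. In both cases $\|F\|_\infty\to0$, so (20) is at most $CK$.

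By (19) and convexity, $E\{1_{\mathcal E}\inf_\omega L(\omega)\}\le CK$. This expectation includes the draw of the list, so some nonrandom list satisfies the same bound. Fix that list.

*The loss of an arbitrary estimator.* We may reveal all the responses to the estimator. The vectors $v_i=n^{-1/2}[\psi_i]$ have disjoint supports. Each $\|v_i\|^2$ has mean one and variance $O(N/n)$, so all but $o_p(N)$ of them lie in $[1/2,2]$.

Given the data, the signs $r_i$ are independent, with log-odds $2v_i^T(Y-[1+\beta_0])$. Given the design, these log-odds are independent. Each is at most 10 in absolute value with probability at least $1/2$ when $\|v_i\|^2\le2$. Thus, with probability tending to one, at least $cN$ indices have $\|v_i\|^2\ge1/2$ and posterior probability at least $c$ for each sign.

For any $\hat\mu$, let $\hat r_i$ be the sign of $v_i^T(\hat\mu-[1+\beta_0])$. Then
$$\|\hat\mu-\mu\|^2\ge\sum_{i\in\mathcal I}\|v_i\|^2\,1\{\hat r_i\ne r_i\}.$$
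By Chebyshev's inequality conditionally on the data, this exceeds $cTK$ with probability tending to one, uniformly in $\hat\mu$.

Markov's inequality for $\inf_\omega L(\omega)$ now gives, under the prior and uniformly in $\hat\mu$,
$$P\Big\{\|\hat\mu-\mu\|^2>\sqrt T\inf_\omega L(\omega)\Big\}\ge1-CT^{-1/2}-o(1).$$
Let $T=T_n\to\infty$ slowly enough, and set $A_n=\sqrt{T_n}$. The maximum over $\mathcal B_n$ is at least the prior average. ∎

## 6. Conclusions

Under (A1)–(A5), jackknife averaging with missing responses is asymptotically optimal over covariate subsets, knot numbers and knot positions as soon as (3) holds. For comparable numbers of cells $1\ll K\ll n^{1/(2s+1)}$ and $M\ge K^2$, the order $K(K^{2s+1}/n)^{d/(2d-s)}$ is the worst-case limit on $\log M$ for any estimator.

We have not settled the boundary case $\log M\asymp\ell^*$, and we prove no lower bound when $K$ is of order $n^{1/(2s+1)}$ or larger. Particular lists, such as nested ones, may behave better than the worst case. A growing number of covariates and a misspecified selection probability are not covered.
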